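\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
\textbf{The Memory of Silence: Bayesian Valuation of Candid and Sparing Disclosure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Management observes a Black--Scholes firm value, of volatility $\sigma$, at Poisson times of intensity $\lambda$. With a publicly known probability $\pi_t$ it is \textit{sparing}, and reports an observation only if this exceeds the market valuation. Otherwise it is \textit{candid}, and reports regardless. We ask how a silent firm is valued when the market applies Bayes' rule to the whole spell of silence. The valuation exists, is unique, and is always raised by more candour. For constant $\pi$ we find it up to bounded factors. Its rate of decay is $\lambda\pi$ until $\lambda\pi=\sigma^2/2$, where there is a phase transition; for frequent news the rate is asymptotic to $\frac{2\sqrt2}{3}\sigma\sqrt{\lambda\pi}$. We also find in closed form, in the limit $\lambda\to\infty$, the valuation after a switch from candid to sparing behaviour. In that limit the logarithmic premium earned by candour erodes after the switch, and as the sparing phase becomes long relative to the candid one, \textit{the fraction which survives tends to} $3/2^{8/3}\approx 47\%$.

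\textbf{Mathematics Subject Classification}: Primary 91G50; 91B44; Secondary 60G35; 35K57; 35C07

\textbf{Keywords:} Voluntary disclosure; reputational premium; Bayesian filtering; total positivity; travelling wave.

\section{Introduction}

A firm which has said nothing for a month may have learnt nothing, or may have learnt much that it prefers to keep quiet. The longer the silence, the more opportunities to report good news have been passed over. Investors should therefore revise the whole distribution which they assign to the firm's value. What does the accumulated evidence do to the price?

Gietzmann and Ostaszewski [GieO23] study a continuous-time version of Dye's model [Dye] in which management can move between candid and sparing reporting. Their valuation under silence obeys
\begin{equation}
\gamma_t'=-\lambda\pi_t\,h(t)\,\gamma_t. \tag{ode}
\end{equation}
Here $h$ is the value of an at-the-money put under a lognormal law whose variance is a prescribed function of the time remaining. It is strictly decreasing, and depends neither on $\lambda$ nor on the policy. Three things follow. The logarithmic discount for silence is linear in $\lambda\pi$. A firm which turns from candid to sparing keeps its whole proportional premium over a firm which was sparing throughout. And a given amount of candour is worth most if used early.

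However, the law of the firm's value given a spell of silence is in general not lognormal. It starts as a point mass, spreads, and is thinned above every threshold that has been in force. We keep the value process, the Poisson clock and the two reporting rules of [GieO23], and let Bayes' rule determine the put. The scalar equation (ode) then becomes a problem about Brownian motion killed at a given rate above its own conditional barycentre. For frequent news all three conclusions change: the discount follows a square-root law, the premium erodes, and candour is worth more late than early.

The policy is taken as given and known to the market; we do not optimize a managerial objective. Subsection 1.1 reviews earlier work and Section 2 states the results. Section 3 develops the main tool, a comparison principle resting on total positivity. Section 4 has examples, Section 5 the proofs, and Section 6 concludes. A borderline case is proved in Appendix A, which is followed by a list of symbols.

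\subsection{Related literature on disclosure and on fronts}

In the static model, Jung and Kwon [JunK] show that the non-disclosure price falls as management becomes more likely to be informed. Theorem 1 is a dynamic counterpart. The contrast between candid and sparing managers comes from Beyer and Dye [BeyD]. Equation (ode) originates in [GieO16] and is extended to litigation in [GieO24].

The closest Bayesian model is that of Kremer, Schreiber and Skrzypacz [KreSS], where value follows a random walk and evidence must be disclosed at once or never. Their manager is forward-looking, and in equilibrium uses thresholds below the current price. Our threshold is the current price, as the sparing rule requires, and our subject is the size of the resulting discount. Marinovic and Varas [MarV] and Kolb and Zhou [KolZ] update exactly in continuous time, with a binary state. We know of no earlier determination of the rates found below.

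Our problem behaves like a Fisher--KPP front; on the link between fronts and conditioned processes see Groisman and Jonckheere [GroJ]. Logarithmic corrections to front positions go back to Bramson [Bra]. For free-boundary versions see [BerBD] and [BerPT], and for the borderline between pulled and pushed fronts see [AnHR]. In those works the nonlinearity or the boundary condition is local, whereas ours involves a barycentre, so the usual maximum principle does not apply directly. We borrow from Hamel, Nolen, Roquejoffre and Ryzhik [HamNRR] the idea of building barriers from the Dirichlet heat kernel. Our test functions are akin to those behind Gollier's central dominance [Gol].

\section{Model and findings}

All values are discounted. Time $0$ is the date of the last disclosure, and the firm's value is
\[
V_t=\exp(\sigma W_t-\sigma^2t/2),
\]
with $W$ a Brownian motion. Management sees $V_t$ at the jump times of an independent Poisson process of intensity $\lambda$. An observation is reported truthfully at once, or not at all, and the market has no other information.

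A \textit{policy} is a deterministic measurable function $\pi:[0,\infty)\to[0,1]$. An observation made at time $t$ is treated sparingly with probability $\pi_t$, independently of all else, and is then reported iff $V_t>\gamma_t$. Otherwise it is reported whatever its value.

Given the path of $V$, the probability of silence on $[0,t]$ is a deterministic multiple of
\[
S_t=\exp\Big(-\lambda\int_0^t\pi_s\mathbf 1\{V_s>\gamma_s\}\,\dd s\Big).
\]
So the requirement $\gamma_t=\E[V_t\mid\text{silence on }[0,t]]$ reads
\begin{equation}
\gamma_t=\E[V_tS_t]/\E[S_t]. \tag{Bayes}
\end{equation}
The next mandatory disclosure date does not enter this equation, so we study it for all $t\ge0$.

\head{Theorem 1 (Premium Theorem).} \textit{For each policy $\pi$, equation} (Bayes) \textit{has exactly one positive continuous solution $\gamma=\gamma^\pi$. It is locally absolutely continuous, and almost everywhere}
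\begin{equation}
\gamma_t'=-\lambda\pi_t\,h^\pi(t)\,\gamma_t,\qquad
h^\pi(t)=\frac{\E[S_t(1-V_t/\gamma_t)^+]}{\E[S_t]}. \tag{put}
\end{equation}
\textit{If $\pi\le\hat\pi$ on $[0,t]$, then $\gamma^\pi_t\ge\gamma^{\hat\pi}_t$, with strict inequality unless $\pi=\hat\pi$ a.e.\ on $[0,t]$.}

\bigskip
Thus the form of (ode) survives, but the put now depends on the entire past policy. This dependence is why the last assertion needs proof. Below, $\asymp$ means that the ratio of the two sides stays between positive constants.

\head{Theorem 2a (Constant policy, rare news).} \textit{Let $\pi\in(0,1]$ be constant, and put $\ell=\lambda\pi$.}

(i) \textit{If $\ell<\sigma^2/2$, then $e^{\ell t}\gamma_t$ increases to a finite limit.}

(ii) \textit{If $\ell=\sigma^2/2$, then $\gamma_t\asymp(1+\ell t)^{3/2}e^{-\ell t}$ for $t\ge0$.}

\head{Theorem 2b (Constant policy, frequent news).} \textit{Let $\pi$ be constant with $\ell=\lambda\pi>\sigma^2/2$, and put}
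\[
\nu=\frac\sigma3\Big(\sqrt{2\ell}+\sqrt{2\ell-\tfrac34\sigma^2}\Big),\qquad
\mu=\frac{\sigma}{2\sqrt{2\ell}}+\frac{2\sigma}{\sqrt{2\ell-\frac34\sigma^2}}.
\]
\textit{Then $\gamma_t\asymp(1+\ell t)^\mu e^{-\nu t}$. More precisely, for each $A>1$ there is a constant $C_A$ such that, whenever $2\ell/\sigma^2\ge A$,}
\[
\big|\log\gamma_t+\nu t-\mu\log(1+\ell t)\big|\le C_A\,\sigma/\sqrt\ell\qquad(t\ge0).
\]

In particular, for fixed $t$, $\sigma$ and constant $\pi$,
\begin{equation}
\lim_{\lambda\to\infty}\frac{-\log\gamma_t}{\sigma\sqrt\lambda}=c_*\,t\sqrt{\pi},\qquad c_*:=\frac{2\sqrt2}{3}. \tag{root}
\end{equation}

\head{Remark.} As $\ell\downarrow\sigma^2/2$ we have $\nu\to\sigma^2/2$ and $\mu\to9/2$. So the rate is continuous across the transition, while the power of $t$ jumps from $0$ to $3/2$ to $9/2$. These are three times the coefficients $0,\frac12,\frac32$ familiar from pushed, borderline and pulled fronts, cf.\ [AnHR].

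\bigskip
We turn to the two single-switch policies of [GieO23]. Write $\gamma^1$ for the valuation when $\pi\equiv1$. Under a sparing-first policy, $\gamma$ follows $\gamma^1$ until the switch and is then constant, by (put). The candid-first policy is the interesting one. For $0<k\le1$ put
\[
r(k)=\sqrt{\frac{8(1-k)}{(1+k)(9-k^2)}},\qquad
\Theta(k)=\frac{1+k}{2^{8/3}\,k}\,(3-k)^{1/3}(3+k)^{2/3}.
\]
As $k$ falls from $1$ to $0$, $r$ rises from $0$ to $c_*$ and $\Theta$ rises from $1$ to $\infty$; see (param) in Section 5.

\head{Theorem 3 (Candid-first valuation).} \textit{Fix $\sigma>0$ and $0<\theta<T$. Let $\pi=0$ on $[0,\theta)$ and $\pi=1$ thereafter. Then}
\[
\lim_{\lambda\to\infty}\frac{-\log\gamma_T}{\sigma\sqrt\lambda}=T\,r(k),\qquad\textit{where }\ \Theta(k)=T/\theta .
\]

\head{Corollary 1 (Surviving premium).} \textit{In the setting of Theorem 3,}
\[
\lim_{\lambda\to\infty}\frac{\log(\gamma_T/\gamma^1_T)}{\log(\gamma_\theta/\gamma^1_\theta)}
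=F(T/\theta):=\Theta(k)\Big(1-\frac{r(k)}{c_*}\Big).
\]
\textit{The function $F$ decreases strictly from $F(1)=1$ to $F(\infty)=3/2^{8/3}$.}

\head{Corollary 2 (Timing of candour).} \textit{Fix $\sigma>0$ and $\phi\in(0,1)$. Consider three policies on $[0,1]$ with $\int_0^1\pi_t\,\dd t=\phi$: sparing-first, constant, and candid-first. As $\lambda\to\infty$, the respective limits of $-\log\gamma_1/(\sigma\sqrt\lambda)$ are}
\[
c_*\phi\ <\ c_*\sqrt\phi\ <\ r(k),\qquad\textit{where }\ \Theta(k)=1/(1-\phi).
\]

Under (ode) the ratio in Corollary 1 is identically $1$, and, as $h$ is decreasing, the three discounts in Corollary 2 come in the opposite order.

\section{The Bayesian threshold}

\subsection{Rescaling}

Measure time in units of $1/\lambda$, and put
\[
a=\frac{\sigma}{2\sqrt\lambda},\qquad \sh(x)=\frac{\sinh ax}{a},
\]
with $\sh(x)=x$ in the limiting case $a=0$. In the new time, $V_t=e^{2aZ_t}$, where $Z$ is a Brownian motion with drift $-a$. Write the threshold as $e^{2am(t)}$, so that in the original time
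\begin{equation}
\log\gamma_t=\frac{\sigma}{\sqrt\lambda}\,m(\lambda t). \tag{scale}
\end{equation}
Let $\E^0$ refer to the measure under which $Z$ has no drift. By Girsanov's theorem, (Bayes) is equivalent to $\E^0[S_t\sh(Z_t-m(t))]=0$.

Write $\langle u,w\rangle$ for the integral of $u$ against a measure or density $w$. The \textit{centre} of a non-zero $w\ge0$ is the unique $m$ with $\langle\sh(\cdot-m),w\rangle=0$. Put $w(t,\dd x)=\E^0[S_t;Z_t\in\dd x]$. Then $w(0)$ is the unit mass at $0$, $w(t)$ has a positive density for $t>0$, and our problem is
\[
w_t=\tfrac12w_{xx}-\pi\mathbf 1_{x>m(t)}\,w,\qquad m(t)=\text{the centre of }w(t).
\]
Such equations are understood in Duhamel's integral form. We write $G_t$ for the $N(0,t)$ density.

\subsection{Test functions}

Given a policy $\pi$, a continuous threshold $b$ and a date $t$, define the \textit{test function}
\[
u(s,x)=\E^0\Big[\sh(Z_t-b(t))\exp\Big(-\int_s^t\pi_\tau\mathbf 1\{Z_\tau>b(\tau)\}\,\dd\tau\Big)\,\Big|\,Z_s=x\Big],\quad s\le t.
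\]
It is continuous and $O(e^{a|x|})$. Suppose that $\tilde w_t=\frac12\tilde w_{xx}-K\tilde w$, where $\tilde w$ and $K\tilde w$ are integrable against $e^{a|x|}$, locally uniformly in time. The Duhamel formulas for $u$ and $\tilde w$, with Fubini's theorem, show that $\langle u,\tilde w\rangle$ is absolutely continuous in $s$, and
\begin{equation}
\frac{\dd}{\dd s}\langle u,\tilde w\rangle=\langle u,(\pi\mathbf 1_{x>b}-K)\tilde w\rangle. \tag{dual}
\end{equation}
To use this we need the sign of $u$ above the threshold.

Let $\mathcal U$ be the class of functions $u(x)=\sh(x-z)\varphi(x)$, where $z\in\mathbb R$ and $\varphi$ is non-increasing and lies between two positive constants. Any such function satisfies $u\le\varphi(z)\sh(\cdot-z)$. Hence, for non-zero $\tilde w\ge0$,
\begin{equation}
\langle u,\tilde w\rangle\ge0\quad\Longrightarrow\quad z\le\text{the centre of }\tilde w. \tag{sign}
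\end{equation}

We use the variation-diminishing property of the Gaussian kernel [Kar, Ch.~5, \S3]: \textit{if a function of at most exponential growth is not a.e.\ zero and has at most $n$ changes of sign, then its convolution with $G_h$ has at most $n$ real zeros, counted with multiplicity; if the convolution changes sign $n$ times, the signs of the two functions come in the same order.}

\head{Lemma 1.} \textit{For every test function, $u(s,\cdot)\in\mathcal U$. Its zero $z(s)$ is continuous in $s$.}

\head{Proof.} Multiplication by a non-increasing function lying between positive constants preserves $\mathcal U$. We show that the operator $Pu=e^{-a^2h/2}G_h*u$ does too. Note that $P$ fixes each translate of $\sh$.

Let $u=\sh(\cdot-z)\varphi\in\mathcal U$. By dominated convergence, $Pu(x)/\sh(x-z)\to\varphi(\pm\infty)$ as $x\to\pm\infty$. So $Pu$ has a zero $\bar z$, which by variation diminishing is unique and simple. Also $\bar z\ge z$, since $Pu\le\varphi(z)\sh(\cdot-z)$. Write $Pu=\sh(\cdot-\bar z)\bar\varphi$, with $\bar\varphi$ positive and smooth. For $A>0$,
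\[
u(x)-A\sh(x-\bar z)=\sh(x-z)\Big[\varphi(x)-A\,\frac{\sh(x-\bar z)}{\sh(x-z)}\Big].
\]
The fraction equals $\cosh(a(\bar z-z))-\sinh(a(\bar z-z))\coth(a(x-z))$, so the bracket is non-increasing on each side of $z$. The signs of the left side therefore form a subsequence of $(-,+,-)$.

Its image under $P$ is $\sh(\cdot-\bar z)(\bar\varphi-A)$. Unless $\bar\varphi$ is constant, this has at most two zeros with multiplicity. So $\bar\varphi$ takes each value at most once, and is strictly monotone. If it were increasing, a suitable $A$ would give the image the signs $(+,-,+)$, which is impossible. Thus $Pu\in\mathcal U$. Moreover $\bar\varphi(\pm\infty)=\varphi(\pm\infty)e^{\pm a(\bar z-z)}$, so $\bar\varphi$ inherits the bounds of $\varphi$.

Now cut $[s,t]$ into $n$ equal parts, and in the exponent defining $u$ replace $Z_\tau$ by its value at the next partition point. By the above, the result has the form
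\[
u_n=e^{a^2(t-s)/2}\sh(\cdot-z_n)\varphi_n,\qquad e^{-(t-s)}\le\varphi_n\le1,
\]
with $\varphi_n$ non-increasing. Almost surely $Z_\tau\ne b(\tau)$ for a.e.\ $\tau$, so $u_n\to u(s,\cdot)$ pointwise. The $z_n$ are therefore bounded, and Helly's selection theorem gives $u(s,\cdot)\in\mathcal U$. Finally, $z$ is continuous because $u$ is continuous, negative to the left of $z$, and positive to its right. \done

\bigskip
If $(m,w)$ is a solution and $u$ is a test function for $b=m$, then (dual) gives $\langle u(s),w(s)\rangle=\langle u(t),w(t)\rangle=0$. So by (sign),
\begin{equation}
\langle u(s),w(s)\rangle=0\quad\text{and}\quad u(s,x)>0\ \text{ for }x>m(s)\qquad(0\le s\le t). \tag{pos}
\end{equation}
In words, a firm above today's threshold is still better than the average silent firm at any later date, conditional on its staying silent.

\subsection{A comparison principle}

A \textit{barrier} on $[t_0,t_1]$ is a density $\tilde w\ge0$ with continuous centre $b(t)$ which solves
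\[
\tilde w_t=\tfrac12\tilde w_{xx}-\mathbf 1_{x>b(t)}\tilde w+E\tilde w
\]
and has the integrability needed for (dual). We require $\{x:\tilde w(t,x)>0\}$ to be an interval containing $(-\infty,b(t)+1]$, and the \textit{residual} $E(t,x)$ to be locally bounded on $\{\tilde w>0\}$.

\head{Proposition 1.} \textit{Let $(m,w)$ be a solution with $\pi=1$ on $[t_0,t_1]$, and let $\tilde w$ be a barrier there. If $t_0>0$, put $\varrho=\tilde w(t_0,\cdot)/w(t_0,\cdot)$.}

(a) \textit{Suppose that $\tilde w>0$, that $E$ is non-decreasing in $x$, and that $\varrho$ is non-decreasing and not constant. Then $m<b$ on $[t_0,t_1]$.}

(b) \textit{Suppose that $E$ is non-increasing in $x$ where $\tilde w>0$. Suppose also that either $\varrho$ is non-increasing and not constant, or $t_0=0$ and $b(0)<0$. Then $m>b$ on $[t_0,t_1]$.}

\head{Proof.} If $t_0>0$ and $u\in\mathcal U$ has zero $z$, then
\begin{equation}
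\langle u,\tilde w(t_0)\rangle-\varrho(z)\langle u,w(t_0)\rangle=\langle u\,(\varrho-\varrho(z)),w(t_0)\rangle \tag{start}
\end{equation}
is positive in case (a) and negative in case (b). Taking $u=\sh(\cdot-m(t_0))$ proves the claim at $t_0$; for $t_0=0$ it is assumed. Suppose that $t$ is the first time at which $m=b$.

(a) Take the test function for $m$ and $t$, and put $J=\langle u,\tilde w\rangle$. By (pos) and (start), $J(t_0)>0$. By (dual), (pos) and the monotonicity of $E$,
\[
J'(s)=\int_{m(s)}^{b(s)}u\tilde w\,\dd x+\langle uE,\tilde w\rangle\ge E(s,z(s))\,J(s).
\]
So $J(t)>0$. But $J(t)=0$, as $\tilde w(t)$ has centre $m(t)$.

(b) Take instead the test function for $b$ and $t$, and again put $J=\langle u,\tilde w\rangle$. Then $J(t)=0$ and $z(t)=b(t)$. On any interval $[s_0,t]$ where $z\le b+1$ we have
\[
J'=\langle uE,\tilde w\rangle\le E(s,z(s))\,J.
\]
Integrating backwards gives $J\ge0$ there, and so $z\le b$ by (sign). By continuity of $z$, both inequalities hold on all of $[t_0,t]$.

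Put $I=\langle u,w\rangle$. If $t_0>0$, then $I(t_0)>0$ by (start). If $t_0=0$, then $I(0)=u(0,0)>0$ because $z(0)\le b(0)<0$. Also $I'=\int_b^m uw\,\dd x\ge0$. So $I(t)>0$, although $w(t)$ has centre $b(t)$. \done

\subsection{A family of barriers}

We take $\tilde w(t,x)=f(y)$, where $y=x-b(t)$, and write $v=-b'$. The profile $f$ depends on time through its parameters, and primes on these denote time derivatives. For $y\le0$, with $0\le d<\alpha<\xi$ and $\tau>0$, let
\[
f(y)=e^{\alpha y-y^2/(2\tau)}H(y),\qquad H(y)=\cosh dy-\xi\,\frac{\sinh dy}{d},
\]
where $H=1-\xi y$ if $d=0$. The function $R=-H_y/H$ satisfies $R_y=R^2-d^2$ and $d\le R\le\xi$.

Put $\rho=\xi-\alpha$. For $y>0$ we use one of two tails, each with its own value of $\xi$:
\begin{align}
f(y)&=e^{-(\rho-2\zeta)y}\big[(1-\zeta y)^+\big]^2, &\xi^2&=2+d^2-1/\tau+2\zeta^2; \tag{thin}\\
f(y)&=(1-\delta)e^{-\rho_1y}+\delta e^{-\rho_0y}, &\xi^2&=2+d^2-1/\tau-\delta. \tag{thick}
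\end{align}
Here $\zeta,\delta\ge0$ are small. In (thick), $\delta$ and $\rho_0$ are constant in time, $\rho_1$ is defined by $(1-\delta)\rho_1+\delta\rho_0=\rho$, and we require $0<\rho_0<\rho_1<1$.

In both cases $f$ is $C^1$ and piecewise smooth. In all our applications $\rho-2\zeta>a$, or $\rho_0>a$, which gives the integrability needed for (dual).

\head{Lemma 2 (Residuals).} \textit{At $y=0$ the residual is continuous for} (thin), \textit{and has a non-negative jump for} (thick). \textit{For $y<0$, up to a function of time alone,}
\begin{equation}
E=\Big(\alpha'+\frac{\alpha-v}{\tau}\Big)y+\frac{\tau'-1}{2\tau^2}\,y^2+\Big(\alpha-v-\frac y\tau\Big)R+\frac{H_t}{H}. \tag{E0}
\end{equation}
\textit{For} (thin) \textit{and $0<y<1/\zeta$,}
\begin{equation}
E_y=-(\rho-2\zeta)'-\frac{2\zeta'+2(v+\rho-2\zeta)\zeta^2}{(1-\zeta y)^2}-\frac{2\zeta^3}{(1-\zeta y)^3}. \tag{E1}
\end{equation}
\textit{For} (thick) \textit{and $y>0$, with $\omega=\delta e^{-\rho_0y}/f\in[\delta,1)$,}
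\begin{equation}
E_y=(1-\omega)\big[(\rho_1-\rho_0)\,\omega B-\rho_1'\big], \tag{E2}
\end{equation}
\textit{where $B=\rho_1'y+(\rho_1-\rho_0)\big(v+\frac12(\rho_1+\rho_0)\big)$.}

\head{Proof.} We have $E=(f_t+vf_y-\frac12f_{yy})/f+\mathbf 1_{y>0}$. Its jump at $0$ is $1$ minus half the jump of $(\log f)_{yy}$. Now $(\log f)_{yy}(0-)=d^2-\xi^2-1/\tau$. The value at $0+$ is $-2\zeta^2$ for (thin), and $\delta(1-\delta)(\rho_1-\rho_0)^2\le\delta$ for (thick). The choices of $\xi$ give the first claim.

For $y<0$, formula (E0) follows from
\[
\frac{f_y}{f}=\alpha-\frac y\tau-R,\qquad
\frac{f_{yy}}{f}=\Big(\alpha-\frac y\tau\Big)^2-2R\Big(\alpha-\frac y\tau\Big)-\frac1\tau+d^2 .
\]
For $y>0$, up to a function of time, $E$ equals respectively
\[
-(\rho-2\zeta)'y-\frac{2\zeta'y+2(v+\rho-2\zeta)\zeta}{1-\zeta y}-\frac{\zeta^2}{(1-\zeta y)^2}
\qquad\text{and}\qquad -(1-\omega)B.
\]
Differentiate, using $\omega_y=(\rho_1-\rho_0)\omega(1-\omega)$. \done

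\head{Lemma 3 (Centring).} \textit{Let $a,d\ge0$, and let $c$ satisfy}
\begin{equation}
3c^2-2c\sqrt{2+d^2}+a^2=d^2,\qquad d+a<c<\sqrt{2+d^2}-a. \tag{speed}
\end{equation}
\textit{For nearby values of $(d,a)$ and small $1/\tau,\zeta,\delta$, there is a unique $\alpha$ near $c$ for which $f$ has centre $0$. (For} (thick), \textit{fix $\rho_0>a$.) This $\alpha$ is a $C^2$ function of $(d,a,1/\tau,\zeta,\delta)$, equal to $c$ at the base point, and $\partial\alpha/\partial\zeta=0$ when $\zeta=0$. All this holds uniformly over compact sets of solutions of} (speed).

\head{Proof.} When $1/\tau=\zeta=\delta=0$ and $d<p<\xi$, integration gives
$\int e^{(p-\alpha)y}f\,\dd y=\Lambda(p,d^2)$, where
\[
\Lambda(p,D)=\frac{p+\sqrt{2+D}}{p^2-D}+\frac1{\sqrt{2+D}-p}=\frac{2}{(p^2-D)(\sqrt{2+D}-p)}.
\]
The centre is $0$ iff $\Lambda(\alpha+a,D)=\Lambda(\alpha-a,D)$ with $D=d^2$; for $a=0$ read $\Lambda_p(\alpha,D)=0$. Expanding the cubic denominator turns this into
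\[
3\alpha^2-2\alpha\sqrt{2+D}+a^2=D.
\]

By dominated convergence, $\int\sh(y)f\,\dd y$ is $C^2$ in all the parameters near the base point, one-sidedly where a parameter vanishes. Its $\alpha$-derivative at the base point is $\int y\sh(y)f\,\dd y>0$. Its $\zeta$-derivative vanishes when $\zeta=0$, because that of $f$ does. The implicit function theorem completes the proof. \done

\head{Lemma 4 (Starting an upper barrier).} \textit{Use} (thick), \textit{or} (thin) \textit{with $\zeta=0$. If $\tau\le t_0$ and $b=\rho t_0$ at time $t_0$, then $\tilde w(t_0,\cdot)/w(t_0,\cdot)$ is non-decreasing and not constant.}

\head{Proof.} The ratio $w(t_0,x)/G_{t_0}(x)$ is the mean of $S_{t_0}$ over a Brownian bridge from $0$ to $x$. Raising $x$ raises the whole bridge, so this ratio is non-increasing.

For $y<0$ we have $(\log f)_y\ge-\rho-y/\tau$, as $R\le\xi$. For $y>0$ we have $(\log f)_y\ge-\rho$, as the tail is log-convex. So $(\log\tilde w)_x\ge-\rho-y/t_0=-x/t_0$, strictly for $y>0$. Thus $\tilde w/G_{t_0}$ is non-decreasing and not constant. \done

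\section{Examples}

\subsection{Example 1 (constant policies)}

Take $\sigma=0.3$ and $\lambda=12$. The transition lies at $\lambda\pi=0.045$, so Theorem 2b applies unless management is almost always candid. For $\pi=1,\frac12,\frac14$ the long-run decay rates are $\nu=0.979$, $0.692$ and $0.489$.

\textbf{Commentary.} Being candid three times out of four only halves the rate at which silence destroys value. Under (ode) it would divide the rate by four.

\subsection{Example 2 (candid-first)}

The limit in Corollary 1 does not depend on $\sigma$. Some values are:
\[
\begin{array}{c|cccccc}
k & 1 & 0.8 & 0.5 & 0.25 & 0.1 & 0\\ \hline
T/\theta & 1 & 1.122 & 1.478 & 2.421 & 5.252 & \infty\\
F(T/\theta) & 1 & 0.734 & 0.613 & 0.539 & 0.499 & 0.472
\end{array}
\]

\textbf{Commentary.} Candid silence leaves the price unchanged, but lets uncertainty accumulate. After the switch, silence points to the lower tail of a distribution which is already wide. In the frequent-news limit, over a quarter of the premium is gone once the sparing phase has lasted an eighth as long as the candid one.

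\section{Proofs}

\noindent\textbf{Proof of Theorem 1.} We use rescaled time. For continuous $b$, let $S^b$ be the weight $S$ formed with threshold $b$. A solution is a fixed point of the map
\[
\mathcal Tb(t)=\frac1{2a}\log\frac{\E^0[e^{aZ_t}S^b_t]}{\E^0[e^{-aZ_t}S^b_t]},
\]
which preserves continuity. Both expectations are at least $e^{a^2t/2-t}$. The difference $|S^b_t-S^{\hat b}_t|$ is at most the time spent by $Z$ between $b$ and $\hat b$. Under either exponential tilt, $Z_s$ has density at most $s^{-1/2}$. Hence
\[
|\mathcal Tb(t)-\mathcal T\hat b(t)|\le\frac{e^t}{a}\int_0^t|b(s)-\hat b(s)|\,\frac{\dd s}{\sqrt s}.
\]
Picard iteration gives a unique fixed point on each bounded interval.

For the comparison, let $(m,w)$ and $(\hat m,\hat w)$ correspond to $\pi\le\hat\pi$. For $\eta\ge0$ let $w^\eta$ be $w$ shifted to the right by $\eta$. Suppose that $m+\eta\ge\hat m$ on $[0,t]$, and let $u$ be the test function for $\hat\pi$, $\hat m$ and $t$. By (dual) and (pos),
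\[
\langle\sh(\cdot-\hat m(t)),w^\eta(t)\rangle\ge u(0,\eta)+\int_0^t(\hat\pi_s-\pi_s)\int_{\hat m(s)}^\infty u\,w^\eta\,\dd x\,\dd s.
\]
For $\eta>0$ the right side is positive, so $m(t)+\eta>\hat m(t)$. Thus $m+\eta$ and $\hat m$ have no first meeting time, and letting $\eta\downarrow0$ gives $m\ge\hat m$. The same inequality with $\eta=0$, where $u(0,0)=0$, gives the claim about strictness.

Finally, return to the original time. As $V$ is a martingale, the derivatives of $\E[S_t]$ and $\E[V_tS_t]$ are $-\lambda\pi_t\E[S_t;V_t>\gamma_t]$ and $-\lambda\pi_t\E[V_tS_t;V_t>\gamma_t]$. So
\[
\gamma_t'=-\lambda\pi_t\,\E[S_t(V_t-\gamma_t)^+]/\E[S_t].
\]
By (Bayes) the call here equals the corresponding put, which gives (put). \done

\head{Proof of Theorem 2a.} By (put),
\begin{equation}
\frac{\dd}{\dd t}\log(e^{\ell t}\gamma_t)=\ell\,\frac{\E[S_t\min(1,V_t/\gamma_t)]}{\E[S_t]}\ge0, \tag{excess}
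\end{equation}
so $\gamma_t\ge e^{-\ell t}$. Let $\ell<\sigma^2/2$. Since $t^{-1}\log V_t\to-\sigma^2/2$, the total time spent by $V$ above $\gamma$ is a.s.\ finite. Hence $\inf_t\E[S_t]>0$. For $0<\eta<1$, the numerator in (excess) is at most
\[
\E[(V_t/\gamma_t)^\eta]\le\exp\big(\eta t[\ell-(1-\eta)\sigma^2/2]\big),
\]
which is integrable in $t$ if $\eta$ is small. This proves (i). Part (ii) is proved in Appendix A. \done

\head{Proof of Theorem 2b.} Only the product $\lambda\pi$ enters (Bayes), so take $\lambda=\ell$ and $\pi=1$. Then $a\le a_0:=(2A)^{-1/2}<1/\sqrt2$. All estimates below are uniform for $a\in[0,a_0]$. Put
\[
c=\frac{\sqrt2+\sqrt{2-3a^2}}{3},\qquad
\beta=\frac{3(1+c/\sqrt2)}{6c-2\sqrt2}=\frac1{2\sqrt2}+\frac2{\sqrt{2-3a^2}}.
\]
Then $\nu=\sigma\sqrt\ell\,c$ and $\mu=\sigma\beta/\sqrt\ell$. By (scale), we must prove
\begin{equation}
m(t)=-ct+\beta\log(1+t)+O(1). \tag{goal}
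\end{equation}
The number $c$ satisfies (speed) with $d=0$. Indeed $c>1/\sqrt2>a$, and $c+a<\sqrt2$ reduces to $(1-\sqrt2a)^2>0$. We use (thin) with $d=0$, and take $\alpha$ from Lemma 3.

\textbf{Step 1: expansion of $\alpha$.} Put $\varepsilon=1/\tau$. For $\zeta=0$ we have $\xi=\sqrt{2-\varepsilon}$, and
\[
L(p):=\int e^{(p-\alpha)y}f\,\dd y=\frac1p+\frac\xi{p^2}+\frac1{\xi-p}-\varepsilon\Big(\frac1{p^3}+\frac{3\xi}{p^4}\Big)+O(\varepsilon^2).
\]
It follows that $L(p+\varepsilon/\sqrt2)=\Lambda(p,-3\varepsilon)+O(\varepsilon^2)$, since on both sides the first-order term is
\[
-3\varepsilon\Big[\frac1{p^3}+\frac{\sqrt2}{p^4}+\frac1{2\sqrt2}\Big(\frac1{p^2}-\frac1{(\sqrt2-p)^2}\Big)\Big].
\]
So, to first order, $\alpha-\varepsilon/\sqrt2$ is the root near $c$ of $3p^2-2p\sqrt{2+D}+a^2=D$ with $D=-3\varepsilon$. At $D=0$ this root has derivative $\beta/3$. Lemma 3 now gives
\[
\alpha=c+(1/\sqrt2-\beta)\varepsilon+O(\varepsilon^2+\zeta^2).
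\]
In particular, at $\varepsilon=\zeta=0$ we have $\partial\rho/\partial\varepsilon=\beta-3/(2\sqrt2)\ge1/\sqrt2$.

\textbf{Step 2: two barriers.} Upper signs will refer to the upper barrier, for which $\zeta=0$. Lower signs refer to the lower barrier, for which $\zeta=t^{-3/4}$. For $t\ge t_0$, with $t_0$ large, set
\[
\tau=t\mp\tfrac43t^{3/4},\qquad v=\alpha-\frac1{\xi\tau}-\frac{\xi'}{\xi^2}\mp t^{-5/4}.
\]
Since $\partial\alpha/\partial\zeta=O(\zeta)$, both $\alpha'$ and $\xi'$ are $O(t^{-2})$. By Step 1,
\begin{equation}
v=c-\beta/t+O(t^{-5/4}). \tag{vel}
\end{equation}

As $d=0$, we have $-yR=1-R/\xi$ and $H_t/H=(\xi'/\xi)(1-R/\xi)$. So the coefficient of $R$ in (E0) is $\pm t^{-5/4}$, and for $y<0$
\[
\pm E_y=t^{-5/4}R^2+t^{-1/4}|y|/\tau^2+O(t^{-2}),\qquad R=\frac{\xi}{1+\xi|y|}.
\]
If $|y|\le t^{1/3}$, the first term is at least a positive multiple of $t^{-23/12}$. If $|y|\ge t^{1/3}$, the second term is. Hence $\pm E_y>0$ for $y<0$.

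Now let $y>0$. For the upper barrier, (E1) gives $E_y=-\rho'>0$, by Step 1. For the lower barrier, $\rho'$ and $\zeta'$ are $O(t^{-7/4})$, while $\zeta^2=t^{-3/2}$ and $v+\rho\to\sqrt2$. So (E1) gives $E_y<0$. Thus both residuals have the monotonicity required in Proposition 1.

\textbf{Step 3: comparison.} Start the upper barrier at $t_0$ as in Lemma 4. Proposition 1(a) gives $m(t)<b(t)$ for $t\ge t_0$. Start the lower barrier with $b(t_0)=-1$, and shift its time back by $t_0$. Proposition 1(b) gives $m(t)>b(t+t_0)$ for $t\ge0$. Also $m\le0$, by (put). Integrating (vel) yields (goal). \done

\head{Proof of Theorem 3.} For $0<k<1$ put
\[
c(k)=\sqrt{\frac{8}{(1-k^2)(9-k^2)}},\qquad d(k)=k\,c(k),\qquad \bar\rho(k)=\sqrt{\frac{2(1-k^2)}{9-k^2}}.
\]
Then $\sqrt{2+d^2}=c(3-k^2)/2=c+\bar\rho$. So $(c,d)$ satisfies (speed) with $a=0$, and $c-d=r$. Also $\bar\rho<\frac12$ and $\dd\bar\rho/\dd k<0$. Logarithmic differentiation gives
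\begin{equation}
\frac1{d(k)}\frac{\dd r}{\dd k}=-\frac1{k(1+k)}+\frac{1-k}{9-k^2}=\frac{\dd\log\Theta}{\dd k}<0. \tag{param}
\end{equation}

\textbf{Step 1: two barriers.} In rescaled time the sparing phase runs from $t_0=\lambda\theta$ to $t_1=\lambda T$. It starts from $w(t_0)=G_{t_0}$, and $a\to0$ as $\lambda\to\infty$. Fix a small $\eta>0$. With upper signs again referring to the upper barrier, define $k(t)$ by
\[
\Theta(k(t))=(1+\eta)(t/t_0)^{1\pm\eta}.
\]
Then $k(t)$ stays in a compact subset of $(0,1)$ which does not depend on $\lambda$, and $-k'\asymp1/\lambda$. Regard $c,d,r,\bar\rho$ as functions of $t$. By (param),
\[
t\,r'=(1\pm\eta)\,d.
\]

Take this $d$, take $\tau=t$, and take $\alpha$ from Lemma 3. For the upper barrier use (thick), with $\delta=\lambda^{-1/2}$ and $\rho_0=\frac12\min_t\bar\rho$. For the lower barrier use (thin), with $\zeta=\lambda^{-1/2}$. Set $v=\alpha\mp\lambda^{-1/2}$.

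The parameters $a,\delta,\zeta$ are constant in time, and $(1/\tau)'=O(\lambda^{-2})$. So Lemma 3 gives, uniformly on $[t_0,t_1]$,
\[
\alpha=c+o(1),\qquad \rho=\bar\rho+o(1),\qquad \alpha'=c'+o(1/\lambda),\qquad \rho'=\bar\rho\,'+o(1/\lambda).
\]
In particular $\rho'$ is positive and of order $1/\lambda$.

\textbf{Step 2: the residuals.} Put $\chi=(\xi-d)/(\xi+d)$ and $Q=\chi e^{2dy}/(1-\chi e^{2dy})$. Then $H$ is a time-dependent multiple of $e^{-dy}(1-\chi e^{2dy})$, and $R=d+2dQ$. Up to a function of time, (E0) becomes
\[
E=\Big[\alpha'-d'+\frac{\pm\lambda^{-1/2}-d}{t}\Big]y+\Big[\pm2d\lambda^{-1/2}-\frac{\chi'}{\chi}-2\Big(d'+\frac dt\Big)y\Big]Q .
\]
The first bracket is $(\pm\eta d+o(1))/t$. For $y\le0$, both $Q$ and $Q_y=2dQ(1+Q)$ are $\asymp e^{2dy}$. So, with positive constants independent of $\lambda$,
\[
\pm E_y\ge\frac{C_1}{\lambda}+\Big(\frac{C_2}{\sqrt\lambda}-\frac{C_3(1+|y|)}{\lambda}\Big)e^{2dy}\qquad(y<0).
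\]
The second term can be negative only when $|y|$ is at least of order $\sqrt\lambda$, and it is then exponentially small in $\sqrt\lambda$. Hence $\pm E_y>0$ for large $\lambda$.

Let $y>0$. For the lower barrier, (E1) is negative because $\rho'>0$ and $\zeta'=0$. For the upper barrier, $0<\rho_1'=O(1/\lambda)$, both $B$ and $\rho_1-\rho_0$ are bounded below by positive constants, and $\omega\ge\lambda^{-1/2}$. So (E2) is positive.

\textbf{Step 3: comparison.} Start the upper barrier at $b(t_0)=\rho t_0$, as in Lemma 4. Start the lower one at $b(t_0)=-(\alpha-d)t_0$. For the lower barrier we have, at time $t_0$ and wherever $f>0$,
\[
(\log f)_y\le\alpha-d-y/t_0=-x/t_0.
\]
For $y<0$ this holds because $R\ge d$. For $0<y<\sqrt\lambda$ it holds because $(\log f)_y\le-\rho$ and $y/t_0=o(1)$. So $\tilde w/G_{t_0}$ is non-increasing and not constant. By Proposition 1, $m(t_1)$ lies between the two values of $b(t_1)$.

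Now $c=r+d=(tr)'+O(\eta)\,tr'$, and $r$ is increasing and bounded by $c_*$. Integrating $v=c+o(1)$ gives, for both barriers,
\[
\frac{b(t_1)}{\lambda}=-T\,r(k(t_1))+O\big(\eta+r(k(t_0))+\bar\rho(k(t_0))\big)+o(1),
\]
where the constant in the $O$-term depends only on $T$. Let $\lambda\to\infty$, and then $\eta\downarrow0$. Then $k(t_0)\to1$, so the $O$-term vanishes, while $\Theta(k(t_1))\to T/\theta$. By (scale), this is the claim. \done

\head{Proof of Corollaries 1 and 2.} The limits follow from Theorem 3 and (root), since $\gamma$ is constant while $\pi=0$. Put $x=\Theta(k)$. By (param), $x\,\dd r/\dd x=d$. Hence
\[
F'(x)=1-\frac{r+d}{c_*}=1-\frac{c(k)}{c_*}<0 .
\]
As $k\downarrow0$ we have $r/c_*=1-k+O(k^2)$ and $k\Theta(k)\to3/2^{8/3}$, which gives $F(\infty)$. Similarly,
\[
\frac{\dd}{\dd x}\Big[x\Big(1-\frac{r^2}{c_*^2}\Big)\Big]=1-\frac{c^2-d^2}{c_*^2}=1-\frac{9}{9-k^2}<0.
\]
The bracket equals $1$ at $x=1$. So $r^2/c_*^2>1-1/x$ for $x>1$. Taking $x=1/(1-\phi)$ gives $r>c_*\sqrt\phi$. \done

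\section{Conclusions}

When the market conditions on the whole spell of silence, candour still always earns a premium. The size of the premium, however, is governed by a moving front. With rare news, a constantly sparing firm eventually loses value at the full arrival rate of news. With frequent news the decline is limited by how fast the firm's value could plausibly have diffused downwards, and volatility enters through a square-root law. In the frequent-news limit, a firm which abandons candour and stays silent eventually gives back a little over half of its logarithmic premium.

We have not determined the frequent-news limit for an arbitrary policy, nor the policy which maximizes the managerial objective of [GieO23] under (Bayes). Corollary 2 suggests that the best timing of candour may differ from that found under (ode).

\section{References}

\noindent [AnHR] J. An, C. Henderson and L. Ryzhik: Quantitative steepness, semi-FKPP reactions, and pushmi-pullyu fronts. arXiv:2208.02880 (2022)

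\noindent [BerBD] J. Berestycki, \'E. Brunet and B. Derrida: Exact solution and precise asymptotics of a Fisher--KPP type front. arXiv:1705.08416 (2017)

\noindent [BerPT] J. Berestycki, S. Penington and O. Tough: Convergence and front position for an FKPP-type free boundary problem. arXiv:2511.23457 (2025)

\noindent [BeyD] A. Beyer and R. A. Dye: Reputation management and the disclosure of earnings forecasts. Review of Accounting Studies 17, 877--912 (2012)

\noindent [Bra] M. Bramson: Convergence of solutions of the Kolmogorov equation to travelling waves. Mem. Amer. Math. Soc. 44, no.\ 285 (1983)

\noindent [Dye] R. A. Dye: Disclosure of nonproprietary information. Journal of Accounting Research 23, 123--145 (1985)

\noindent [GieO16] M. B. Gietzmann and A. J. Ostaszewski: The sound of silence: equilibrium filtering and optimal censoring in financial markets. Adv. in Appl. Probab. 48A, 119--144 (2016)

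\noindent [GieO23] M. B. Gietzmann and A. J. Ostaszewski: The kind of silence: managing a reputation for voluntary disclosure in financial markets. Annals of Finance (2023); arXiv:2210.11315

\noindent [GieO24] M. B. Gietzmann and A. J. Ostaszewski: Damages and materiality: effects on voluntary disclosure. arXiv:2410.13878 (2024)

\noindent [Gol] C. Gollier: The comparative statics of changes in risk revisited. J. Econ. Theory 66, 522--535 (1995)

\noindent [GroJ] P. Groisman and M. Jonckheere: Front propagation and quasi-stationary distributions: the same selection principle? arXiv:1304.4847 (2013)

\noindent [HamNRR] F. Hamel, J. Nolen, J.-M. Roquejoffre and L. Ryzhik: A short proof of the logarithmic Bramson correction in Fisher--KPP equations. Netw. Heterog. Media 8, 275--289 (2013)

\noindent [JunK] W.-O. Jung and Y. K. Kwon: Disclosure when the market is unsure of information endowment of managers. Journal of Accounting Research 26, 146--153 (1988)

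\noindent [Kar] S. Karlin: Total Positivity, Vol.\ I. Stanford University Press (1968)

\noindent [KolZ] A. Kolb and B. Zhou: Dynamic disclosure with(out) timestamps. arXiv:2609.25485 (2026)

\noindent [KreSS] I. Kremer, A. Schreiber and A. Skrzypacz: Disclosing a random walk. Journal of Finance 79.2, 1123--1146 (2024)

\noindent [MarV] I. Marinovic and F. Varas: No news is good news: voluntary disclosure in the face of litigation. RAND Journal of Economics 47.4, 822--856 (2016)

\section*{Appendix A: the borderline case}

\noindent\textbf{Proof of Theorem 2a(ii).} Choose the time unit so that $\ell=1$ and $\sigma=\sqrt2$. Write $\gamma_t=e^{\sqrt2\,n(t)-t}$ and $Y_t=W_t-n(t)$, so that $V_t/\gamma_t=e^{\sqrt2Y_t}$. Put
\[
M=\E[S_t],\qquad p=\E[S_te^{\sqrt2Y_t};Y_t\le0]/M,\qquad q=\E[S_t;Y_t>0]/M .
\]
Then $M'=-qM$, and $\sqrt2\,n'=p+q$ by (excess). So $n$ increases from $0$. Comparison with smaller constant policies, by Theorems 1 and 2a(i), gives $n(t)=o(t)$. We must show that $\sqrt2\,n(t)=\frac32\log t+O(1)$ for large $t$.

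\textbf{Step 1: an identity.} Let $g(y)=e^{\sqrt2y}$ for $y\le0$, and $g(y)=2-e^{-\sqrt2y}$ for $y>0$. Then $g$ is $C^1$, $0\le g'\le\sqrt2g$, and
\[
\tfrac12g''-\mathbf 1_{y>0}\,g=e^{\sqrt2y}\mathbf 1_{y\le0}-2\cdot\mathbf 1_{y>0}.
\]
Put $\Gamma=\E[S_tg(Y_t)]/M$, so that $p+q\le\Gamma\le p+2q\le2$. By It\^o's formula,
\[
\Gamma'=p-2q+q\Gamma-n'\,\E[S_tg'(Y_t)]/M=p-2q+O(\Gamma^2).
\]
Thus $\sqrt2\,n'=3q+\Gamma'+O(\Gamma^2)$, and so
\begin{equation}
\sqrt2\,n(t)=-3\log M(t)+O\Big(1+\int_0^t\Gamma^2\,\dd s\Big). \tag{crit}
\end{equation}

\textbf{Step 2: a fixed threshold.} For $x\ge0$ let $A^x_t$ be the time spent by $W$ above $x$ up to time $t$. If $W$ is killed at unit rate above $x$, the killing time has density $q_x(t)=\E[e^{-A^x_t};W_t>x]$. By L\'evy's arcsine law, $A^0_t/t$ has density proportional to $(s(1-s))^{-1/2}$ on $(0,1)$. This gives
\[
\E[e^{-A^0_t}]\asymp(1+t)^{-1/2},\qquad q_0(t)=-\frac{\dd}{\dd t}\E[e^{-A^0_t}]\le Ct^{-3/2}.
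\]
For $x>0$, $q_x$ is the convolution of $q_0$ with the density of the hitting time of $x$, and the latter is at most $xt^{-3/2}$. Splitting the convolution at $t/2$ gives $q_x(t)\le C(1+x)t^{-3/2}$. Hence
\begin{equation}
\E[e^{-A^x_t}]=\int_t^\infty q_x\,\dd s\le C(1+x)t^{-1/2}. \tag{surv}
\end{equation}

As in Step 1, the bounded function $\Gamma_x(t)=\E[e^{-A^x_t}g(W_t-x)]$ satisfies $\Gamma_x'\ge\Gamma_x-4q_x$. Therefore
\[
\Gamma_x(t)\le4\int_t^\infty e^{t-s}q_x(s)\,\dd s\le C(1+x)t^{-3/2}.
\]

\textbf{Step 3: the error term.} Since $0\le n(s)\le n(t)$ for $s\le t$, we have $e^{-A^0_t}\le S_t\le e^{-A^{n(t)}_t}$. So for $t\ge1$,
\[
t^{-1/2}/C\le M\le C(1+n)t^{-1/2},\qquad \Gamma M\le C(1+n)t^{-3/2}.
\]
In particular $\Gamma\le C(1+n)/t\to0$. As $\Gamma\le2\sqrt2\,n'$, the error in (crit) is at most $\eta\,n(t)+C_\eta$ for every $\eta>0$. It follows that $n=O(\log t)$. Then $\Gamma=O(t^{-1}\log t)$, and the error in (crit) is $O(1)$.

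\textbf{Step 4: the size of $M$.} Let $\psi(y)=1-\sqrt2y$ for $y\le0$, and $\psi(y)=e^{-\sqrt2y}$ for $y>0$. Then $\frac12\psi''=\mathbf 1_{y>0}\psi$ and $|\psi'|\le\sqrt2$. So
\[
\frac{\dd}{\dd t}\E[S_t\psi(Y_t)]\le\sqrt2\,n'M\le\Gamma M,
\]
which is integrable by Step 3. Hence $\E[S_tY_t^-]$ is bounded, where $Y^-=\max(-Y,0)$.

On $[t,2t]$ raise the threshold to $n(2t)$. The Markov property and (surv) give
\[
M(2t)\le Ct^{-1/2}\big[(1+n(2t))M(t)+\E[S_tY_t^-]\big]=O(t^{-1/2}).
\]
So $M\asymp t^{-1/2}$, and (crit) gives the claim. \done

\bigskip
\noindent\textbf{Symbols list:}

$V,\ \sigma,\ \lambda$: firm value, its volatility, news intensity, \S2;

$\pi,\ \ell=\lambda\pi$: probability and intensity of sparing behaviour, \S2;

$\gamma,\ \gamma^1$: valuation under silence, and the same for $\pi\equiv1$, \S2;

$\nu,\ \mu,\ c_*$: decay rate, power correction, limiting speed, \S2;

$\theta,\ r,\ \Theta,\ F$: switching time and candid-first limit functions, \S2;

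$a,\ m,\ w$: rescaled volatility, threshold and silent mass, \S3.1;

$u,\ z$: test function and its zero, \S3.2;

$\tilde w,\ b,\ E$: barrier, its centre and its residual, \S3.3.

\end{document}
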